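# Multi-Class Learning from Uncertain Similarity and Unlabeled Data with Near-Optimal Tuple Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain similarity tuple states that an anchor shares its class with at least one of several candidates, without saying which. Existing guarantees for such data cover two classes. With $K$ classes, exact identification needs tuples whose size grows linearly in $K$. In this paper, we prove that the tuple size needed for classification depends only on the target accuracy. We assume independent tuples and known class priors, and we measure error up to a renaming of the classes. For every distribution and every $K$, tuples of size $O(\varepsilon^{-1/3}\log^3(1/\varepsilon))$ and unlabeled data suffice for excess risk $\varepsilon$ against any hypothesis class whose decision regions have finite VC dimension. Size $\Omega(\varepsilon^{-1/3})$ is necessary once $K\ge\varepsilon^{-1/3}$, even if all label equalities in each tuple are disclosed. For $N$ tuples with $k$ candidates and $K\ge256k^2$ classes, we show that the minimax excess risk on a $K$-point domain is $s^{-3}$ up to powers of $\log s$, where $s=\min\{k,\log N/\log K\}\ge2$. The results are statistical, and we do not claim an efficient algorithm.

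## Introduction

Class labels are often expensive to collect or too sensitive to record. Weakly supervised learning replaces them with less direct evidence, such as positive and unlabeled data (Kiryo et al. 2017), complementary labels (Ishida et al. 2019) and similarity between instances (Bao, Niu, and Sugiyama 2018; Cao et al. 2021).

Similarity is attractive because the annotator never has to name a class. However, exposing one label of a similar pair exposes the other. Wei et al. (2025) therefore proposed Uncertain Similarity and Unlabeled Learning (USimUL), in which an anchor is only known to match one of two candidates. They treat binary labels and leave the multi-class problem as future work.

That problem has an obstacle of its own. Identifying $K$ arbitrary mixture components from grouped samples needs groups of size $2K-1$ (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019). Smaller groups are known to suffice under structural conditions, such as linear independence of the components. This suggests that, without such conditions, small similarity questions are useless when there are many classes.

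In this work, we show that they are sufficient, and we determine how their value grows with their size. A tuple with $k$ candidates carries moments of the class posteriors up to order $k+1$. These moments need not identify the posteriors. We prove that they still determine one classifier that is nearly optimal for all posteriors consistent with them. The additional candidates, introduced for privacy, thus also supply the information that multi-class learning needs.

Throughout, tuples are drawn independently, class priors are known, and error is measured up to a renaming of the classes. Our contributions are as follows:

(1) We give a learner that attains excess risk $O(\log^9k/k^3)$ from sufficiently many tuples with $k$ candidates. The constant is absolute, and there is no assumption on the distribution or on $K$. For fixed $k$, the sample size is polynomial in $K$ and linear in the VC dimension.

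(2) We prove that the exponent $3$ is optimal. For $K\ge2k+6$, excess risk $\Omega(k^{-3})$ remains even with unlimited tuples of this size and all their label equalities disclosed. In particular, no method based on multi-class triplets is consistent for every distribution with eight classes.

(3) We determine the joint dependence on sample size, tuple size and number of classes, up to logarithmic factors, when $K\ge256k^2$. We also show that $\exp(\Omega(\varepsilon^{-1/3}))$ uncertain tuples are necessary for $K\ge\varepsilon^{-1/3}$, however many candidates they contain.

## Related Work

**Similarity and Unlabeled Learning.** Bao, Niu, and Sugiyama (2018), Cao et al. (2021), Bao et al. (2022) and Wei et al. (2025) study binary classification. Hsu et al. (2019) train multi-class models from pairs. Zhang et al. (2020) prove consistency for aggregate observations up to an equivalence relation on models. Nguyen, Ibrahim, and Fu (2023) obtain identifiability from pairs under geometric conditions on the posteriors. We impose no such conditions, and instead bound the accuracy that non-identifiability can cost.

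**Mixture Learning from Grouped Samples.** The closest results concern groups drawn from a single mixture component. Group size $2K-1$ is necessary and sufficient for identification in general (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019). Size three suffices under linear independence (Allman, Matias, and Rhodes 2009). Li et al. (2015) recover mixtures approximately, with a group size that depends on the dimension of the span of the components. On an interval, $m$ moments determine a distribution to Wasserstein distance $\Theta(1/m)$ (Kong and Valiant 2017). We know of no earlier distribution-free classification guarantee with a group size independent of $K$.

**Origins of the Techniques.** Polynomials of degree $m$ have resolution about $m^{-2}$ at the end of an interval. This fact underlies the analysis of the Lanczos method (Kuczyński and Woźniakowski 1992). Placing zeros on a sparse support goes back to Prony. Our halving argument is a real-valued version of the witness-set argument of Kushilevitz et al. (1996), a relative of which is used for population recovery by Wigderson and Yehudayoff (2016). Barak, Kelner, and Steurer (2015) isolate components by polynomial reweighting. Interlaced Chebyshev nodes are a standard source of moment-matching lower bounds (Kong and Valiant 2017).

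## Methodology

In this section, we define the data and express posterior moments through them. We then show that these moments determine a nearly optimal classifier, and derive upper and lower bounds on the error.

### Preliminaries

**Ordinary Classification.** Let $(x,y)\sim P$ on $\mathcal X\times[K]$, with $K\ge2$. Let $\mu$ be the marginal of $x$, and let $\pi_a=P(y=a)$. Classes of prior zero are allowed. The *cells* of a classifier $f:\mathcal X\to[K]$ are the sets $f^{-1}(i)$. For a hypothesis class $\mathcal F$, let $d\ge1$ bound the VC dimension of the family of all cells of its members. We assume the usual measurability conditions.

**Similarity-based Classification.** Similarity data do not name the classes. We therefore use the standard clustering risk
$$R(f)=\min_{\sigma}P\big(\sigma(f(x))\ne y\big),\tag{1}$$
where $\sigma$ ranges over the permutations of $[K]$. Its minimum over all classifiers is the Bayes risk $R^*$.

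### Multi-Class Uncertain Similarity and Unlabeled Learning

**Definition 1 (Uncertain Similarity Tuple).** *Let $1\le j\le k$. Draw $(x_0,y_0),\dots,(x_j,y_j)$ independently from $P$, conditioned on $y_0\in\{y_1,\dots,y_j\}$. Add $k-j$ further independent examples as padding. Shuffle the $k$ examples other than the anchor $x_0$, and discard all labels. The result is a tuple of type $j$ with $k$ candidates. Its law is denoted by $P_{j,k}$.*

The triplet defined by Wei et al. (2025) is the case $j=k=2$. Their informal description, a similar pair with one unlabeled instance added, is the case $j=1$, $k=2$.

The learner requests at most $N$ independent tuples with $k$ candidates, of types that it chooses. It also receives $N$ unlabeled instances from $\mu$. As in USimUL, it knows the priors. Our learner uses them only through the match probabilities
$$\theta_j=1-\sum_a\pi_a(1-\pi_a)^j .$$

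**Protection under Exposure.** More candidates make an exposed anchor label less revealing.

**Lemma 2.** *In a tuple of any type with $k$ candidates, the label in any fixed candidate position, conditioned on the anchor's label, has law within total variation distance $1/k$ of $\pi$.*

The proof is provided in Appendix A.

**Posterior Moments from Uncertain Similarity Data.** The next lemma removes first the padding and then the uncertainty.

**Lemma 3.** *Let $C_0,\dots,C_j\subseteq\mathcal X$ have masses $\mu_l=\mu(C_l)>0$, where $1\le j\le k$. Repeated sets are allowed. Then*
$$P_{j,j}(C_0\times\dots\times C_j)=\sum_{T\subseteq[j]}\frac{\binom k{|T|}}{\binom j{|T|}}\Big(\prod_{l\in[j]\setminus T}\mu_l\Big)\,\mathbb E_{P_{j,k}}\Big[\mathbf 1_{C_0}(x_0)\prod_{l\in T}\big(\mathbf 1_{C_l}(x_l)-\mu_l\big)\Big].\tag{2}$$
*Moreover, if we define*
$$H(C_0;C_1,\dots,C_j)=\frac{\theta_j\,P_{j,j}(C_0\times\dots\times C_j)}{\mu_0\cdots\mu_j},\tag{3}$$
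*then*
$$\sum_{a=1}^K\prod_{l=0}^jP(y=a\mid x\in C_l)=\sum_{\emptyset\ne T\subseteq[j]}(-1)^{|T|+1}H\big(C_0;(C_l)_{l\in T}\big).\tag{4}$$

The proof is provided in Appendix B.

A *table* is a nonnegative matrix $v=(v_{ia})$ with a finite row set $I$, with $K$ columns, and with every row summing to one. In our application, rows are cells and $v_{ia}$ is the posterior of class $a$ in cell $i$. The *moments of degree $h$* of $v$ are the numbers
$$\sum_a v_{i_1a}\cdots v_{i_ha},\qquad i_1,\dots,i_h\in I .$$
By Lemma 3, the data determine all moments of degree at most $k+1$. We call two tables with the same rows *$m$-close* if their moments of degrees $1,\dots,m$ differ by at most $m^{-4m}$.

The following theorem is our main structural result.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all $m\ge2$, with $\varepsilon_m=C(\ln m)^9/m^3$. For every table $w$ there is a map $g_w:I\to[K]$ such that every table $v$ that is $m$-close to $w$ satisfies:*

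*(i) $|\max_av_{ia}-\max_bw_{ib}|\le\varepsilon_m$ for all $i\in I$;*

*(ii) for some permutation $\sigma$ of $[K]$,*
$$v_{i,\sigma(g_w(i))}\ge\max_av_{ia}-\varepsilon_m\quad\text{for all }i\in I.$$

The proof is provided in Appendix C. The bound depends on neither the number of rows nor the number of columns. The map $g_w$ merges cells without knowing $v$, and one permutation works for all rows at once.

The exponent can be understood as follows, ignoring logarithms. Let $t$ be the largest posterior in a cell. If $t\gg1/m$, far fewer than $m$ classes compete with it, and a polynomial of degree $m$ can vanish on all of them. If $t\lesssim1/m$, the posteriors lie in $[0,t]$, and polynomials resolve the right endpoint to within $t/m^2\lesssim m^{-3}$. This accounts for (i). Part (ii) also requires deciding which cells belong to the same class. For this, we isolate a class using $O(\log m)$ cells and follow it through all the other cells.

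**Empirical Learner.** Fix $2\le m\le k$ and put $\gamma=1/(Km^3)$.

1. Request $\lfloor N/m\rfloor$ tuples of each type $j=1,\dots,m-1$. Let $\widehat\mu$ be the empirical law of the unlabeled data.
2. For $f\in\mathcal F$, let $I_f$ index the cells with $\widehat\mu(f^{-1}(i))\ge2\gamma$. Estimate the moments of degrees $2,\dots,m$ on these cells by substituting empirical laws in Eqs. (2)–(4). Moments of degree one equal $1$.
3. Choose a table $w^f$ whose moments are within $\frac12m^{-4m}$ of these estimates. If none exists, choose any table.
4. Choose $\widetilde f\in\mathcal F$ maximizing
$$\widehat U(f)=\sum_{i\in I_f}\widehat\mu(f^{-1}(i))\max_bw^f_{ib}.$$
5. Output $\widehat f=g\circ\widetilde f$, where $g$ is the map of Theorem 4 for $w^{\widetilde f}$, extended arbitrarily to the discarded cells.

We use the same table for classifiers that agree on all sampled instances, so the maximum in step 4 is attained. The output need not belong to $\mathcal F$.

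### Estimation Error Bound

Let $v^f_{ia}=P(y=a\mid f(x)=i)$, for $i\in I_f$, be the true table of $f$.

**Lemma 5.** *There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le k$, $\delta\in(0,1)$, and*
$$N\ge\big(d+\ln(1/\delta)\big)(kK)^{17m}.\tag{5}$$
*With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, every cell mass is estimated to within $\gamma$, and every moment of $v^f$ of degree at most $m$ is estimated to within $\frac12m^{-4m}$.*

The proof is provided in Appendix D. Together with Theorem 4, it gives the error bound.

**Theorem 6.** *Let $2\le m\le k$ and let $N$ satisfy Eq. (5). For every distribution $P$, with probability at least $1-\delta$,*
$$R(\widehat f)-\inf_{f\in\mathcal F}R(f)\le C'\,\frac{(\ln m)^9}{m^3},$$
*where $C'$ is an absolute constant.*

The proof is provided in Appendix E. In particular, for $\varepsilon\le1/2$, excess risk $\varepsilon$ is attained with
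$$k=m=O\big(\varepsilon^{-1/3}\log^3(1/\varepsilon)\big),$$
whatever the number of classes.

### Lower Bound

The *equality pattern* of a tuple records which of its members have equal labels. It determines the answer to every question about the labels that is invariant under renaming the classes.

**Theorem 7.** *Let $r\ge4$ be even, let $B\ge1$ be an integer, and let $K=2rB$. There are two distributions on a domain of $4B$ points, both with uniform marginal and uniform class prior, with the following properties. Say that a learner fails if its output has $R(\widehat f)-R^*\ge1/(16r^3)$.*

*(i) Suppose a learner sees the instances and equality patterns of any number of tuples of size less than $r$. It may choose the instances, with labels drawn afresh for each tuple member. Under one of the two distributions, it fails with probability at least $1/2$.*

*(ii) Suppose a learner sees unlimited unlabeled data and $N$ uncertain similarity tuples with $k$ candidates, where $k$ is arbitrary and*
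$$N\le\frac{3^r}{10K}\max\Big\{1,\Big(\frac K{8k}\Big)^{r-1}\Big\}.\tag{6}$$
*Under one of the two distributions, it fails with probability at least $1/4$.*

The proof is provided in Appendix F. Take $B=1$ and add classes of prior zero. For small $\varepsilon$ and $K\ge\varepsilon^{-1/3}$, part (i) then shows that tuple size $\Omega(\varepsilon^{-1/3})$ is necessary. Part (ii) shows that $\exp(\Omega(\varepsilon^{-1/3}))$ uncertain tuples are necessary at every size.

Wei et al. (2025) suggest output codes as a route to multiple classes. The case $r=4$, $B=1$ shows that no reduction applied to multi-class triplets is always consistent. Such a reduction would need additional annotation or assumptions.

For many classes, the two bounds match. Let $\mathcal X=[K]$. Let $\varepsilon^*(N,k,K)$ be the infimum of those $\varepsilon$ for which some learner has $R(\widehat f)-R^*\le\varepsilon$ with probability at least $0.9$ under every $P$.

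**Corollary 8.** *Let $K\ge256k^2$ and $s=\min\{k,\ln N/\ln K\}\ge2$. There are absolute constants $c,C''>0$ such that*
$$\frac c{s^3}\le\varepsilon^*(N,k,K)\le C''\,\frac{(\ln s)^9}{s^3}.$$

The proof is provided in Appendix G.

## Conclusion

We studied multi-class learning from independent uncertain similarity tuples and unlabeled data, with known priors and error measured up to renaming. With $k$ candidates, the worst-case irreducible excess risk over all numbers of classes is $k^{-3}$ up to logarithmic factors. Disclosing every equality in a tuple does not improve this exponent. The number of classes affects how many tuples are needed, but a tuple size determined by the accuracy alone always suffices.

## A. Proof of Lemma 2

Condition on $y_0=a$. Each of the $j$ original candidates has label $a$ with probability $\pi_a/(1-(1-\pi_a)^j)$. Otherwise its label is distributed proportionally to $\pi$ on the other classes. Its total variation distance from $\pi$ is therefore
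$$\frac{\pi_a}{1-(1-\pi_a)^j}-\pi_a=\frac{(1-\pi_a)^j}{\sum_{l=0}^{j-1}(1-\pi_a)^l}\le\frac1j .$$
A fixed position holds an original candidate with probability $j/k$, and padding labels have law $\pi$. The distance is thus at most $1/k$. $\square$

## B. Proof of Lemma 3

Put $h_l=\mathbf 1_{C_l}-\mu_l$, and consider the expectation of $\mathbf 1_{C_0}(x_0)\prod_{l\in T}h_l(x_l)$ under $P_{j,k}$. Condition on the shuffle. If a position in $T$ holds padding, the expectation is zero, because that instance is independent of the others and $h_l$ is centered.

All positions in $T$ hold original candidates with probability $\binom j{|T|}/\binom k{|T|}$. In that case, by exchangeability, the expectation equals the one under $P_{j,j}$. Expanding $\prod_{l=1}^j\mathbf 1_{C_l}=\prod_{l=1}^j(h_l+\mu_l)$ under $P_{j,j}$ now gives Eq. (2).

Write $v_{la}=P(y=a\mid x\in C_l)$. By Bayes' rule, $H$ is the probability of a match among independent examples conditioned to lie in the given sets. Hence
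$$1-H\big(C_0;(C_l)_{l\in T}\big)=\sum_av_{0a}\prod_{l\in T}(1-v_{la}).$$
This also holds for $T=\emptyset$ if we set $H=0$ there. Multiply by $(-1)^{|T|}$ and sum over $T\subseteq[j]$. The right side becomes $\sum_a\prod_{l=0}^jv_{la}$. Since $\sum_T(-1)^{|T|}=0$, Eq. (4) follows. $\square$

## C. Proof of Theorem 4

We may assume that $m$ exceeds an absolute constant, since for smaller $m$ we can choose $C$ so that $\varepsilon_m\ge1$. Set
$$L=\lceil\log_2(2m^3)\rceil,\qquad p=\lceil800(L+1)^{3/2}\rceil,\qquad q=\Big\lfloor\frac m{4p(L+1)}\Big\rfloor,\qquad D=\frac{10L}{q^3}.$$
For large $m$ we have $q\ge1$, $m\ge600$, $D=O((\ln m)^{8.5}/m^3)$, and
$$1/D\le m^3\le2^{L-1}.\tag{7}$$
We prove both claims with $7D$ in place of $\varepsilon_m$.

Write $v_a,w_b\in[0,1]^I$ for the columns of the tables. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

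We use the Fejér polynomial
$$E_n(u)=\frac{1-T_n(1-2u)}{2n^2u},$$
where $T_n$ is the Chebyshev polynomial. It has degree $n-1$. At $u=\sin^2\alpha$ it equals $\sin^2(n\alpha)/(n^2\sin^2\alpha)$. At $u=-\sinh^2\alpha$ it equals $\sinh^2(n\alpha)/(n^2\sinh^2\alpha)$. Therefore
$$E_n(0)=1,\qquad 0\le E_n(u)\le\min\Big\{1,\frac1{n^2u}\Big\}\ \text{ on }(0,1],\qquad E_n(u)\ge1\ \text{ for }u\le0.\tag{8}$$
The roots of $T_n(1-2u)$ are positive, so its coefficients alternate in sign and its norm is $T_n(3)\le6^n$. Hence $\|E_n\|\le6^n$.

**Step 1: Transferring bounds between tables.** Call a polynomial $Q$ on $\mathbb R^I$ *admissible* if
$$Q(0)=0,\qquad\deg Q\le2pq,\qquad\|Q\|\le(300m^3)^{2pq}.$$

*Claim 1. Let $v$ be $m$-close to $w$. Let $Q$ be admissible, with $\max_b|Q(w_b)|\le1$ and $\sum_b|Q(w_b)|\le2^L$. Then $\max_a|Q(v_a)|\le2$. If $\max_b|Q(w_b)|=1$, then also $\max_a|Q(v_a)|\ge1/2$.*

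For $e\in\{2,2L+2\}$, the polynomial $Q^e$ has no constant term, degree at most $m$, and norm at most $(300m^3)^m$. Thus
$$\Big|\sum_aQ(v_a)^e-\sum_bQ(w_b)^e\Big|\le(300/m)^m\le\tfrac12 .$$
It follows that $\sum_aQ(v_a)^e\le2^{L+1}$ for both values of $e$. The case $e=2L+2$ gives the upper bound. If $\max_b|Q(w_b)|=1$, then
$$\tfrac12\le\sum_aQ(v_a)^{2L+2}\le2^{L+1}\max_a|Q(v_a)|^{2L}.$$
Since $L\ge2$, this gives the lower bound.

**Step 2: Detecting the top of a row.** Let $t_i=\max_bw_{ib}$. Call row $i$ *heavy* if $t_i\ge D$, and *light* otherwise. Put $\Gamma=(12m^3)^q$.

*Claim 2. For each heavy row, with $t=t_i$, there is a univariate polynomial $\rho$ of degree at most $q$ and norm at most $\Gamma$ such that $\rho(0)=0$, $\rho(t)=1$, and $\rho\ge1$ on $[t,\infty)$. Moreover, every entry $z$ of that row of $w$ satisfies*
$$0\le\rho(z)\le z/t,\qquad\rho(z)(t-z)\le Dz/t.\tag{9}$$

If $t<10L/q$, take
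$$\rho(z)=(z/t)\,E_q(1-z/t).$$
The stated values and inequalities follow from Eq. (8) and $t/q^2\le D$. By Eq. (7), the norm is at most $m^3\,6^q(2m^3)^{q-1}\le\Gamma$.

If $t\ge10L/q$, let $Z$ be the set of entries of the row that lie in $[t/2,t-D]$. The row sums to one, so $|Z|\le2/t$. Take
$$\rho(z)=(z/t)^{1+(2|Z|+1)L}\prod_{\zeta\in Z}\Big(\frac{z-\zeta}{t-\zeta}\Big)^2 .$$
Its degree is $(2|Z|+1)(L+1)\le10L/t\le q$. Each linear factor has norm at most $2m^3$, equals $1$ at $t$, and is at least $1$ beyond $t$. To check Eq. (9), consider an entry $z$.

- If $z>t-D$, every factor lies in $[0,1]$, and $t-z<D$.
- If $z\in[t/2,t-D]$, then $\rho(z)=0$.
- If $z<t/2$, then $\rho(z)\le(z/t)\,2^{-(2|Z|+1)L}D^{-2|Z|}\le(z/t)\,2^{-L}$, and $2^{-L}\le\min\{1,D\}$.

This proves Claim 2.

For a heavy row $i$ with polynomial $\rho_i$, define $\phi_i(z)=\rho_i(z_i)$ on $\mathbb R^I$. By Eqs. (7) and (9),
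$$\phi_i(w_b)\in[0,1],\qquad\sum_b\phi_i(w_b)\le1/t_i\le2^{L-1}.\tag{10}$$
The polynomial $\phi_i(z)(t_i-z_i)/D$ has degree at most $q+1$ and norm at most $2m^3\Gamma$, so it is admissible. Its value at $w_b$ lies in $[0,w_{ib}/t_i]$. For every $m$-close $v$, Claim 1 therefore gives
$$|\phi_i(v_a)|\,|t_i-v_{ia}|\le2D\quad\text{for all heavy }i\text{ and all }a.\tag{11}$$
Since $\rho_i\ge1$ beyond $t_i$, this implies the first bound below. The second follows from Claim 1 applied to $z_i/D$:
$$\max_av_{ia}\le t_i+2D\ \text{ for heavy }i,\qquad\max_av_{ia}\le2D\ \text{ for light }i.\tag{12}$$

**Step 3: Isolating a column with few rows.** Put $\beta=1/100$ and $\tau=\beta/(L+1)$.

*Claim 3. For each heavy row $i_0$, there are a column $b^*$ and a set $J$ of at most $L+1$ heavy rows with two properties. First, $\phi_{i_0}(w_{b^*})\ge1-\beta$. Second, every column $b$ with $|\phi_i(w_b)-\phi_i(w_{b^*})|\le\tau$ for all $i\in J$ satisfies $|\phi_i(w_b)-\phi_i(w_{b^*})|\le2\beta$ for all heavy $i$.*

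Let $A_0=\{b:\phi_{i_0}(w_b)\ge1/2\}$. By Eq. (10), $|A_0|\le2^L$. Let $b_0$ attain the maximum of row $i_0$, so that $\phi_{i_0}(w_{b_0})=1$.

We construct heavy rows $i_1,i_2,\dots$ and columns $b_1,b_2,\dots$. At stage $l$, put
$$A_l=\big\{b\in A_0:\ |\phi_{i_h}(w_b)-\phi_{i_h}(w_{b_h})|\le\beta\ \text{ for }1\le h\le l\big\}.$$
Call $b$ a *neighbor at stage $l$* if $|\phi_{i_h}(w_b)-\phi_{i_h}(w_{b_l})|\le\tau$ for $0\le h\le l$. We maintain three conditions: $l\le L$; $|A_l|\le2^{L-l}$; and $b_{h+1}$ is a neighbor at stage $h$ for each $h<l$.

By the triangle inequality, every neighbor $b$ at stage $l$ satisfies
$$|\phi_{i_h}(w_b)-\phi_{i_h}(w_{b_h})|\le(l-h+1)\tau\le\beta\qquad(0\le h\le l).$$
So every neighbor, including $b_l$ itself, has $\phi_{i_0}(w_b)\ge1-\beta$ and lies in $A_l$.

If every neighbor $b$ has $|\phi_i(w_b)-\phi_i(w_{b_l})|\le2\beta$ for all heavy $i$, stop with $b^*=b_l$ and $J=\{i_0,\dots,i_l\}$.

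Otherwise choose a neighbor $b$ and a heavy row $i$ that violate this bound. The closed intervals of radius $\beta$ around $\phi_i(w_b)$ and $\phi_i(w_{b_l})$ are disjoint. One of them therefore contains the $\phi_i$-values of at most half of the columns in $A_l$. Set $i_{l+1}=i$, and let $b_{l+1}\in\{b,b_l\}$ be the column at the center of that interval. Then $b_{l+1}\in A_{l+1}$, so $1\le|A_{l+1}|\le2^{L-l-1}$. This forces $l+1\le L$, and the three conditions persist.

The process must therefore stop by stage $L$, which proves Claim 3.

**Step 4: Finding the isolated column in every close table.**

*Claim 4. Let $b^*$ be given by Claim 3, and put $c_i=\phi_i(w_{b^*})$. Every table $v$ that is $m$-close to $w$ has a column $a$ with $|\phi_i(v_a)-c_i|\le0.1$ for all heavy $i$.*

Define
$$S(z)=\frac1{L+1}\sum_{i\in J}(\phi_i(z)-c_i)^2,\qquad\omega(z)=\phi_{i_0}(z)\,E_p(S(z)),$$
and, for each heavy $i$,
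$$Q_i(z)=\frac{\omega(z)(\phi_i(z)-c_i)}{2\beta}.$$
Let $\omega_{\max}=\max_b\omega(w_b)$. Since $S(w_{b^*})=0$, we have $\omega_{\max}\ge1-\beta$.

We first check that $Q_i$ and $\omega/\omega_{\max}$ are admissible. They vanish at zero and have degree at most $q+2q(p-1)+q=2pq$. From $\|S\|\le4\Gamma^2$ we get $\|\omega\|\le\frac14\,24^p\,\Gamma^{2p-1}$. Both norms are thus at most
$$25\cdot24^p\,\Gamma^{2p}\le(25\Gamma)^{2p}\le(300m^3)^{2pq}.$$

Next consider a column $w_b$. We have $S(w_b)\in[0,1]$, so $0\le\omega(w_b)\le\phi_{i_0}(w_b)$. If $|\phi_h(w_b)-c_h|\le\tau$ for all $h\in J$, Claim 3 gives $|\phi_i(w_b)-c_i|\le2\beta$. Otherwise $S(w_b)\ge\beta^2/(L+1)^3$, and Eq. (8) gives
$$E_p(S(w_b))\le\frac{(L+1)^3}{p^2\beta^2}\le\frac1{64}\le2\beta .$$
In both cases $|Q_i(w_b)|\le\phi_{i_0}(w_b)$.

By Eq. (10), Claim 1 applies to each $Q_i$ and to $\omega/\omega_{\max}$. It gives $|Q_i(v_a)|\le2$ for all heavy $i$ and all $a$. It also gives one column $a$ with $|\omega(v_a)|\ge(1-\beta)/2$. For this column and every heavy $i$,
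$$|\phi_i(v_a)-c_i|\le\frac{8\beta}{1-\beta}<0.1 .$$

**Step 5: Merging the rows.** We define $g_w$ in rounds $n=1,2,\dots$. In round $n$, choose an unassigned heavy row $i^{(n)}$. Let $b^{(n)}$ be the column given for it by Claim 3. Set $g_w(i)=n$ for every unassigned heavy row $i$ with $\phi_i(w_{b^{(n)}})\ge1/2$. This includes $i^{(n)}$, so the process ends. Set $g_w(i)=1$ on light rows. The construction uses only $w$.

If $n<n'$, row $i=i^{(n')}$ was not assigned in round $n$. Hence
$$\phi_i(w_{b^{(n)}})<0.5,\qquad\phi_i(w_{b^{(n')}})\ge0.99.\tag{13}$$
The columns $b^{(n)}$ are therefore distinct, and there are at most $K$ rounds.

Now let $v$ be $m$-close to $w$, and let $a^{(n)}$ be the column given by Claim 4 for $b^{(n)}$. By Eq. (13), for $n<n'$ and $i=i^{(n')}$,
$$\phi_i(v_{a^{(n)}})<0.6,\qquad\phi_i(v_{a^{(n')}})\ge0.89 .$$
So the columns $a^{(n)}$ are distinct, and $n\mapsto a^{(n)}$ extends to a permutation $\sigma$ of $[K]$.

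If $i$ is heavy and $g_w(i)=n$, then $\phi_i(v_{a^{(n)}})\ge0.4$. By Eqs. (11) and (12),
$$t_i-5D\le v_{i,\sigma(n)}\le\max_av_{ia}\le t_i+2D .$$
If $i$ is light, all entries of that row in both tables lie in $[0,2D]$. Both claims of the theorem follow with error $7D\le\varepsilon_m$. $\square$

## D. Proof of Lemma 5

Put
$$\Delta=\frac{m^{-4m}}{2m}\Big(\frac\gamma{3k}\Big)^m\le\gamma .$$
Consider the events that restrict each of the first $m$ positions of a tuple either to a cell of some member of $\mathcal F$ or to $\mathcal X$. Applying Sauer's lemma in each position shows that this family has VC dimension $O(dm\ln m)$.

For a family of VC dimension $V$, a sample of size $O((V+\ln(1/\delta'))/\Delta^2)$ estimates all probabilities to within $\Delta$, with probability at least $1-\delta'$ (Shalev-Shwartz and Ben-David 2014, Theorem 6.8). Apply this with $\delta'=\delta/m$ to the $m-1$ tuple samples and to the unlabeled sample. We have
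$$\Delta^{-2}=4m^2\,9^m(kK)^{2m}m^{14m}.$$
So $N\ge(d+\ln(1/\delta))(kK)^{2m}m^{15m}$ suffices once $m$ exceeds an absolute constant. Since $m\le k$, this is implied by Eq. (5).

Assume that all these estimates are accurate to within $\Delta$. The claim on cell masses follows, and retained cells have positive true mass.

For $j\le m-1$, the right side of Eq. (2) expands into $3^j$ terms. Each has a coefficient of magnitude at most $k^j$, multiplied by at most $m$ of the probabilities above. Its estimate therefore has error at most $m(3k)^{m-1}\Delta$.

The denominator of Eq. (3) is estimated with error at most $m\Delta$, and its estimate is at least $(2\gamma)^m$ on retained cells. Since the true ratio $H$ lies in $[0,1]$,
$$|\widehat H-H|\le\frac{m(3k)^{m-1}\Delta+m\Delta}{(2\gamma)^m}\le\frac{m(3k)^m\Delta}{(2\gamma)^m}.$$
Eq. (4) has at most $2^m$ terms. Each moment thus has error at most $m(3k/\gamma)^m\Delta=\frac12m^{-4m}$. $\square$

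## E. Proof of Theorem 6

For $m<m_0$ the claim is trivial if $C'$ is large enough. Otherwise, work on the event of Lemma 5. For every $f$, the true table $v^f$ meets the requirement of step 3. Hence so does $w^f$, and the two tables are $m$-close.

Define
$$U(f)=\sum_{i\in I_f}\mu(f^{-1}(i))\max_av^f_{ia}.$$
Theorem 4(i) and the bound on cell masses give
$$|\widehat U(f)-U(f)|\le\varepsilon_m+K\gamma .$$
Each discarded cell has mass at most $3\gamma$, so $1-R(f)\le U(f)+3K\gamma$. Theorem 4(ii) gives $1-R(\widehat f)\ge U(\widetilde f)-\varepsilon_m$.

Since $\widetilde f$ maximizes $\widehat U$, every $f\in\mathcal F$ satisfies
$$1-R(\widehat f)\ge U(f)-3\varepsilon_m-2K\gamma\ge1-R(f)-3\varepsilon_m-5K\gamma .$$
As $K\gamma=m^{-3}$, the theorem follows. $\square$

## F. Proof of Theorem 7

**Construction.** Consider the multisets
$$\mathcal U=\{\cos(2l\pi/r)\}_{l=0}^{r-1},\qquad\mathcal V=\{\cos((2l+1)\pi/r)\}_{l=0}^{r-1}.$$
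Both sum to zero. Since $r$ is even, $\mathcal U$ contains each of $1$ and $-1$ exactly once. All other elements of $\mathcal U$ and $\mathcal V$ have absolute value at most $\cos(\pi/r)$.

For a polynomial $G$, let
$$\Lambda(G)=\sum_{t\in\mathcal U}G(t)-\sum_{t\in\mathcal V}G(t).$$
Summing roots of unity gives
$$\Lambda(T_n)=\begin{cases}2r&\text{if }n\text{ is an odd multiple of }r,\\0&\text{otherwise.}\end{cases}\tag{14}$$
In particular, $\Lambda$ vanishes on polynomials of degree less than $r$.

Let $x=(b,x^{(1)},x^{(2)})$ be uniform on $[B]\times\{\pm1\}^2$, and call $b$ its block. Each block has its own $2r$ classes, whose posteriors vanish outside it. These classes form two families $\nu=1,2$ of $r$ classes each. Inside the block, a class of family $\nu$ with parameter $t$ has posterior
$$\eta_\nu(x;t)=\frac{1+t\,x^{(\nu)}/2}{2r}.$$
Under $P_1$, the first family takes its parameters from $\mathcal U$ and the second from $\mathcal V$. Under $P_2$, the roles are exchanged. In both cases the posteriors sum to one and every prior equals $1/K$.

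**No classifier is good for both distributions.** Under $P_\nu$, the unique Bayes class at $x$ is the class of family $\nu$ with parameter $x^{(\nu)}$. Its posterior exceeds every other by at least
$$\frac{1-\cos(\pi/r)}{4r}\ge\frac1{2r^3}.$$
The points $(b,1,1)$ and $(b,1,-1)$ have the same Bayes class under $P_1$ and different Bayes classes under $P_2$.

Fix a classifier and a permutation for each of the two distributions. In every block, at least one of these two points then receives a non-Bayes class under at least one distribution. Each point has mass $1/(4B)$, so the two excess risks sum to at least $1/(8r^3)$.

No output therefore succeeds for both distributions. If the two laws of the learner's observations have total variation distance $\kappa$, it fails under one of them with probability at least $(1-\kappa)/2$.

**Part (i).** Fix fewer than $r$ instances $x_l$. If they lie in different blocks, the probability that all their labels agree is zero under both distributions. If they lie in one block, the two probabilities differ by $\Lambda(G_1)-\Lambda(G_2)$, where $G_\nu(t)=\prod_l\eta_\nu(x_l;t)$. This is zero by Eq. (14).

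By independence, for every partition of the tuple, the probability that the labels are constant on each part is also the same under $P_1$ and $P_2$. These probabilities determine the law of the equality pattern, by Möbius inversion on the lattice of partitions. Every query thus has the same answer law under both distributions, and $\kappa=0$.

**Part (ii).** Fix an anchor $x_0$ and $j\le k$ candidates, before conditioning on a match. Let $M$ index the candidates in the anchor's block. The probabilities of no match under $P_1$ and $P_2$ differ by $\Lambda(G_1)-\Lambda(G_2)$, where now
$$G_\nu(t)=\eta_\nu(x_0;t)\prod_{l\in M}\big(1-\eta_\nu(x_l;t)\big).$$
This difference vanishes unless $|M|\ge r-1$.

For complex $t$ with $|t|\le2$, we have $|\eta_\nu(x;t)|\le1/r$ and $|1-\eta_\nu(x;t)|\le1$. Hence $|G_\nu(t)|\le1/r$ there, regardless of $j$. This disc contains the Bernstein ellipse of parameter $3$.

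A function that is analytic and bounded by $A$ inside the Bernstein ellipse of parameter $\varrho$ has $n$-th Chebyshev coefficient of magnitude at most $2A\varrho^{-n}$ (Trefethen 2013, Theorem 8.1). By Eq. (14),
$$|\Lambda(G_\nu)|\le4\sum_{n\ge1\text{ odd}}3^{-nr}\le5\cdot3^{-r}.$$

For independent instances, $|M|$ is binomial with parameters $j$ and $1/B$. Since $(r-1)B\ge3K/8$,
$$\Pr(|M|\ge r-1)\le\Big(\frac{ek}{(r-1)B}\Big)^{r-1}\le\Big(\frac{8k}K\Big)^{r-1}.$$
The overall match probability is $\theta_j\ge1/K$ under both distributions. After conditioning on a match, the two tuple laws therefore have total variation distance at most
$$\frac{10\cdot3^{-r}}{2\theta_j}\Pr(|M|\ge r-1)\le5K\,3^{-r}\min\Big\{1,\Big(\frac{8k}K\Big)^{r-1}\Big\}.$$
Padding and shuffling cannot increase this distance, and the unlabeled data have the same law in both cases. Coupling the $N$ requests one at a time and using Eq. (6) gives $\kappa\le1/2$. $\square$

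## G. Proof of Corollary 8

For the upper bound, let $\mathcal F$ contain all classifiers on $[K]$, so that $d=K$. If $s<80$, the claim is trivial for large $C''$. Otherwise put $m=\lfloor s/40\rfloor\ge2$. Then
$$(K+\ln10)(kK)^{17m}\le K^{2+34m}\le K^s\le N,$$
and Theorem 6 applies with $\delta=0.1$.

For the lower bound, we embed the distributions of Theorem 7 by adding points and classes of probability zero.

If $s=k$, let $r$ be the even number in $\{k+2,k+3\}$ and let $B=1$. Uncertain similarity tuples can be generated from equality patterns of tuples of size at most $k+1<r$, so part (i) applies.

If $s<k$, then $N=K^s$. Choose an even $r\in[2s+3,2s+5]$. Since $2r\le4k+10\le K$, we may take $B=\lfloor K/(2r)\rfloor\ge1$. Then $K'=2rB$ lies in $[K/2,K]$, and $4B\le K$. The assumption $K\ge256k^2$ gives $K'/(8k)\ge\sqrt K$. Hence
$$\frac{3^r}{10K'}\Big(\frac{K'}{8k}\Big)^{r-1}\ge K^{(r-1)/2-1}\ge K^s=N,$$
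and part (ii) applies with $K'$ classes.

In both cases $r\le5s$, so $\varepsilon^*(N,k,K)\ge1/(16r^3)\ge1/(2000s^3)$. $\square$

## H. Limitation and Future Work

This work is theoretical and reports no experiments. The upper and lower bounds differ by a power of a logarithm, and the constants in the upper bound are large. The learner searches over hypotheses and tables, and we have not given an efficient implementation. The sample bounds are matched only for $K\ge256k^2$.

The model uses fresh examples in every tuple. The lower bounds do not apply if the same individual can be compared repeatedly. Lemma 2 concerns inference from an exposed anchor label, and does not cover an attacker who also uses the features. Determining the exact logarithmic factor, and the sample complexity when $k$ is comparable to $K$, remains open.
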